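\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{ReLU Networks and Polynomial Kernels on Sparse Data:\\ An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koehler and Risteski compared ReLU networks with polynomials on a regression problem with sparse latent structure. They showed that a two-layer network is nearly optimal, that polynomials of low degree do little better than predicting zero, and that polynomials of polylogarithmic degree catch up with the network. Their lower bound is proved by Hermite analysis, and their upper bound by complex-analytic approximation theory.

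We give a short, self-contained proof of all three statements. The lower bound comes from Lagrange interpolation in the variance of a Gaussian. The upper bound comes from integrating one Chebyshev polynomial twice. Both bounds improve in the process: a factor $d^{O(d)}$ in the first becomes $2^{O(d)}$, and the degree in the second drops by a logarithmic factor.
\end{abstract}

\section{Introduction}

Polynomials are poor at approximating a ReLU uniformly: error $\epsilon$ on $[-1,1]$ costs degree of order $1/\epsilon$. A predictor, however, needs to be accurate only on the data it will see, and on such data the comparison may come out differently.

\citet{KR} made this precise for data with a sparse latent representation. There, the useful feature of a ReLU is that it outputs zero on the many coordinates that contain only noise. They showed that a polynomial can imitate this feature once its degree is polylogarithmic in the dimension, and cannot if its degree is much below logarithmic.

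This paper reproves their theorem from two facts about univariate polynomials. A polynomial of low degree cannot be small on a narrow Gaussian and large on a wider one. Conversely, a Chebyshev polynomial of moderate degree can put almost all of its mass in a short window. Each fact takes a paragraph to prove.

\section{Overview of results}

The model has three ingredients:
\begin{itemize}
\item a random sparse \emph{latent vector} $Z\in\R^m$;
\item an \emph{observation} $X=AZ+\xi\in\R^n$, where $A$ is a fixed matrix and $\xi$ is noise;
\item a \emph{label} $Y=\langle w,Z\rangle$, where $w$ is a fixed vector.
\end{itemize}
The task is to predict $Y$ from $X$ with a function from a given class. The predictor may depend on $A$, $w$ and the other parameters of the model.

\begin{thm}[Informal; after Koehler and Risteski]
At moderate signal-to-noise ratios:\\
(1) A two-layer ReLU network predicts $Y$ nearly optimally.\\
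(2) On a natural instance, polynomials of degree $o(\log m/\log\log m)$ are asymptotically no better than the zero predictor. Polynomials of degree $O(\log^2 m)$ match the error guarantee of the network.
\end{thm}

Section~\ref{sec:main} contains the formal versions, Theorems~\ref{thm:relu}--\ref{thm:upper}, and checks them against the theorems with the same numbers in \citet{KR}.

\section{Prior Work}

The closest work is the original proof. For the lower bound, \citet{KR} first reduce to predictors without mixed monomials. They then expand in Hermite bases at two scales and prove separate variance and bias inequalities, the latter by estimating Hermite coefficients and Gaussian moments. We keep their reduction, with a new short proof, and replace everything after it by one interpolation inequality. For the upper bound, they smooth the ReLU, continue it analytically to an ellipse, apply Bernstein's theorem, and optimize the smoothing. We keep their key observation that high accuracy is needed only on the negative half-line, and replace the construction by an explicit formula.

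General methods for low-degree estimation bounds have appeared since. \citet{SW} treat additive Gaussian models using Hermite expansions and cumulants, and \citet{SoW} construct dual certificates from orthonormal families. The hard instance below falls within these frameworks, but our argument needs no orthogonal basis and no estimates of moments or cumulants. Our Lemma~\ref{lem:dilate} is a transfer inequality in the sense of \citet{KZZ}, who compare the size of a polynomial under two distributions when the reverse density ratio is bounded. Their general result rests on the Carbery--Wright inequality, and gives the lemma with $(Cd)^{2d}$ in place of $8^d$.

It is well known that polynomials can converge exponentially fast away from a singularity; see \citet{EY} for the sign function. The kernel we use is a form of the window of \citet{Dolph}. \citet[Appendix~A]{LT} convolve a periodic version of it with a step function, and Section~\ref{sec:upper} applies the same device to the ReLU. The analysis of the network itself is the standard one for soft thresholding \citep{DJ}, which Koehler and Risteski also use.

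\section{Main Results}\label{sec:main}

Let $m\ge2$ and $\sigma>0$. The upper bounds hold under the following assumptions.
\begin{itemize}
\item With probability at least $1-\eta$, both $|\supp(Z)|\le k$ and $\|Z\|_1\le M$. Here $k\ge1$.
\item $A$ is $\mu$-incoherent: all entries of $A^\top A-I$ have absolute value at most $\mu$.
\item The noise is subgaussian: $\E e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u\in\R^n$.
\item $\|w\|_\infty\le1$.
\end{itemize}
Fix $\delta\in(0,1)$ and any threshold
\begin{equation}\label{eq:tau}
\tau\ge\sigma\sqrt{2(1+\mu)\log(2m/\delta)}+\mu M .
\end{equation}
Write $U=A^\top X$. Given an activation $\phi:\R\to\R$, consider the two-layer network
\[
\hat Y_\phi:=\sum_{i=1}^m w_i\bigl(\phi(U_i-\tau)-\phi(-U_i-\tau)\bigr).
\]
If $\phi$ is a polynomial of degree $d$, then $\hat Y_\phi$ is a polynomial in $X$ of degree at most $d$. Both upper bounds will hold on the event
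\[
\cE:=\bigl\{\,|\supp(Z)|\le k,\quad \|Z\|_1\le M,\quad \|U-Z\|_\infty\le\tau\,\bigr\}.
\]

\subsection{Regression with Two-Layer ReLU Networks}

For $\phi=\ReLU$, the network soft-thresholds each coordinate of $U$.

\begin{thm}[Two-layer ReLU]\label{thm:relu}
We have $\Pr(\cE)\ge1-\delta-\eta$, and on $\cE$,
\[
|\hat Y_{\ReLU}-Y|\le2k\tau .
\]
\end{thm}

Take $\delta=1/m$, and let $\tau$ be within a constant factor of the right side of \eqref{eq:tau}. Then with high probability the squared error is
\begin{equation}\label{eq:rate}
O\bigl(k^2((1+\mu)\sigma^2\log m+\mu^2M^2)\bigr),
\end{equation}
which is the rate of \citet{KR}. Appendix~\ref{app:relu} has the proof and explains in what sense the network is nearly optimal.

\subsection{Regression with Polynomials}

\subsubsection{The Lower Bound for Low Degrees}

The \emph{hard instance} of Koehler and Risteski is as follows. The matrix $A$ is orthogonal, so $m=n$, and $w\in\{\pm1\}^n$. The coordinates of $Z$ are independent, and each is drawn from $\cN(0,\gamma^2)$ with probability $k/n$ and is zero otherwise, where $\gamma>0$. The noise is $\cN(0,\sigma^2I)$ and is independent of $Z$. Predicting zero has risk $\E Y^2=\gamma^2k$.

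\begin{thm}\label{thm:lower}
In the hard instance with $0<k<n$, every polynomial $f$ of degree at most $d$ satisfies
\[
\E(f(X)-Y)^2\ \ge\ \frac{\gamma^2k}{1+\frac{k}{n-k}\,8^d\,(1+\gamma^2/\sigma^2)^d}.
\]
\end{thm}

The original theorem assumes $k<n/2$ and gives the lower bound
\[
\frac{\gamma^2k}{4(1+Q)^2},\qquad Q=\sqrt{k/n}\,(d+1)^{3d+2}(1+s^d),\quad s=\gamma/\sigma .
\]
Theorem~\ref{thm:lower} implies this for all values of the parameters. Indeed, $k/(n-k)\le2k/n$ and
\[
8^d(1+s^2)^d\le16^d\max(1,s)^{2d}\le(d+1)^{4d}(1+s^d)^2,
\]
so our denominator is at most $1+2Q^2\le4(1+Q)^2$.

To read the bound, suppose $k\le n^{1-c}$ for a fixed $c>0$. Then the risk is at least $(1-o(1))\gamma^2k$ whenever
\[
d\le\frac{c\log n}{2\log(8+8s^2)} .
\]
This range has order $\log n$ for bounded $s$, and order at least $\log n/\log\log n$ for polylogarithmic $s$.

\subsubsection{The Upper Bound via an Explicit Approximation to ReLU}

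Replacing each ReLU by a suitable polynomial costs only a constant factor in the error bound.

\begin{thm}\label{thm:upper}
Let $L=2+M/\tau$ and $d\ge2\lceil L\log(8mL^2)\rceil+2$. There is a univariate polynomial $p$ of degree at most $d$ such that on $\cE$,
\[
|\hat Y_p-Y|\le5k\tau .
\]
In particular, with $\delta$ and $\tau$ chosen as above, $\hat Y_p$ attains the rate \eqref{eq:rate} with high probability.
\end{thm}

Thus degree $O(L\log(mL))$ suffices. The original proof needs degree $\Omega(L\log^2(mL))$, since its Lemmas~7.1 and~7.2 require $28L\sqrt{dL/\pi}\,e^{-\sqrt{\pi d/(4L)}}\le1/m$.

\begin{rmk}
The original statement prints the degree threshold as $L\log^2(Mm/\tau^2)$. This expression presupposes a choice of units: rescaling $Z$ and $\xi$ together leaves the problem unchanged, but can make the logarithm vanish. In any units with $\tau\le\sqrt m$, we recover the printed threshold with one logarithm to spare. If $M\le\tau$, then $p=0$ already works, because $|Y|\le M$ on $\cE$. If $M>\tau$, then $Mm/\tau^2\ge\sqrt m\,M/\tau\ge\sqrt2$ and $8mL^2\le72(\sqrt m\,M/\tau)^2$. Hence $\log(8mL^2)=O(\log(Mm/\tau^2))$.
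\end{rmk}

\section{Techniques}

In the hard instance, a coordinate $U_i$ is a centered Gaussian whether or not it carries signal. Only its variance changes. A good univariate predictor $g$ must be nearly zero at the smaller variance, since almost all coordinates are noise, and of size about $\gamma$ at the larger one. But the mean square of $g$ is itself a polynomial in the variance. Interpolation limits how quickly it can grow.

For the upper bound, recall that the second derivative of the ReLU is a point mass at the origin. We replace the point mass by a polynomial that is exponentially concentrated on $[0,2\tau]$, and integrate twice. Up to an exponentially small error, the result is an average of ReLUs shifted slightly to the right. Each of these vanishes on the negative half-line, which is where the noise coordinates land.

\section{Part 1: The Lower Bound for Polynomial Kernels}

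Throughout this section we work in the hard instance and put $q=k/n$. Since $A$ is orthogonal, $X=AU$ and $U=Z+\xi'$, where $\xi'\sim\cN(0,\sigma^2I)$ is independent of $Z$. The pairs $(Z_i,U_i)$ are therefore independent and identically distributed.

\subsection{Structure of the Best Polynomial}

Let $g$ minimize $\E(Z_1-g(U_1))^2$ among univariate polynomials of degree at most $d$, and define the residuals $r_i=Z_i-g(U_i)$.

\begin{lem}\label{lem:one}
Every polynomial $f$ of degree at most $d$ satisfies $\E(f(X)-Y)^2\ge n\,\E r_1^2$.
\end{lem}

\begin{proof}
As a least-squares residual, $r_i$ is orthogonal to $1,U_i,\dots,U_i^d$. By independence of the coordinates, it is then orthogonal to every monomial in $U$ of degree at most $d$. So the two terms on the right of
\[
Y-f(X)=\sum_i w_ir_i+\Bigl(\sum_i w_ig(U_i)-f(AU)\Bigr)
\]
are orthogonal. The first has second moment $n\,\E r_1^2$, because the $r_i$ are independent and centered.
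\end{proof}

\subsection{Interpolating in the Variance}

\begin{lem}\label{lem:dilate}
Let $G\sim\cN(0,\sigma^2)$, let $g$ be any polynomial of degree at most $d$, and let $v\ge1$. Then
\[
\E\,g(\sqrt v\,G)^2\le(8v)^d\,\E\,g(G)^2 .
\]
\end{lem}

We deduce the lower bound first, and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $a,b,\lambda\ge0$ by
\[
a^2=\E[r_1^2\mid Z_1=0]=\E\,g(G)^2,\qquad b^2=\E[r_1^2\mid Z_1\ne0],\qquad \lambda^2=8^d(1+\gamma^2/\sigma^2)^d .
\]
Conditionally on $Z_1\ne0$ we have $U_1\sim\cN(0,\sigma^2+\gamma^2)$, so $g(U_1)$ has $L^2$ norm at most $\lambda a$ by Lemma~\ref{lem:dilate}. Under the same conditioning, $Z_1=r_1+g(U_1)$ has norm $\gamma$. The triangle inequality and Cauchy--Schwarz give
\[
\gamma^2\le(b+\lambda a)^2\le\Bigl(\frac1q+\frac{\lambda^2}{1-q}\Bigr)\bigl(qb^2+(1-q)a^2\bigr)=\Bigl(\frac1q+\frac{\lambda^2}{1-q}\Bigr)\E r_1^2 .
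\]
Hence $n\,\E r_1^2\ge\gamma^2k/(1+\frac{k}{n-k}\lambda^2)$, and Lemma~\ref{lem:one} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilate}]
The odd moments of $G$ vanish, so $F(t)=\E\,g(\sqrt t\,G)^2$ is a polynomial in $t$ of degree at most $d$. For $0<t\le1$, the density of $\sqrt t\,G$ is at most $t^{-1/2}$ times that of $G$. At the nodes $t_j=(j+1)/(d+1)$, $0\le j\le d$, we therefore have $0\le F(t_j)\le\sqrt{d+1}\,F(1)$. By Lagrange's formula,
\[
F(v)=\sum_{j=0}^dF(t_j)\prod_{i\ne j}\frac{v-t_i}{t_j-t_i}
\le\sqrt{d+1}\,F(1)\sum_{j=0}^d\frac{v^d(d+1)^d}{j!\,(d-j)!}
=\sqrt{d+1}\,\frac{(d+1)^d}{d!}\,(2v)^dF(1).
\]
Finally, $d+1\le2^d$, $(d+1)^d/d!=\prod_{j=1}^d(1+1/j)^j\le e^d$, and $2\sqrt2\,e<8$.
\end{proof}

\section{Part 2: An Explicit Polynomial Construction}\label{sec:upper}

The following approximation is exponentially accurate on the negative half-line, and gives up an additional $2\tau$ on the positive one.

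\begin{thm}\label{thm:approx}
Let $0<2\tau\le R$ and let $N\ge1$ be an integer. There is a polynomial $p$ of degree $2N+2$ such that for all $|x|\le R$,
\[
|p(x)-\ReLU(x)|\le2\tau\,\mathbf 1_{x>0}+\epsilon,\qquad\text{where }\ \epsilon=\frac{4R^2}{\tau}\,e^{-N\tau/R}.
\]
\end{thm}

As in Part~1, we give the application before the proof.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:approx} with $R=L\tau=M+2\tau$ and $N=\lceil L\log(8mL^2)\rceil$, so that $\epsilon\le\tau/(2m)$. On $\cE$, the $2m$ inputs $\pm U_i-\tau$ lie in $[-R,R]$. At most $k$ of them are positive: none for an index with $Z_i=0$, and at most one for any other index. Thus
\[
|\hat Y_p-\hat Y_{\ReLU}|\le2k\tau+2m\epsilon\le3k\tau .
\]
Adding the bound of Theorem~\ref{thm:relu} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $T_N$ be the Chebyshev polynomial of degree $N$, so that $T_N(\cos\theta)=\cos N\theta$ and $T_N(\cosh\theta)=\cosh N\theta$. Set
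\[
K(t)=T_N\Bigl(1+\frac{t(2\tau-t)}{R^2}\Bigr),\qquad W=\int_0^{2\tau}K(t)\,dt,\qquad p(x)=\frac1W\int_{-R}^x(x-t)K(t)\,dt .
\]
For $t\in[-R,R]$ outside the window $[0,2\tau]$, the argument of $T_N$ lies in $[-1,1]$, so $|K|\le1$. Inside the window the argument is at least $1$, so $K>0$. On $[\tau/2,3\tau/2]$ it is at least $1+\frac34(\tau/R)^2\ge\cosh(\tau/R)$, where we used $\cosh u\le1+\frac34u^2$ for $|u|\le1$. Therefore
\[
W\ge\tau\cosh(N\tau/R)\ge\tfrac12\,\tau\,e^{N\tau/R}.
\]

The polynomial $p$ has degree $2N+2$, and for $|x|\le R$,
\[
p(x)=\frac1W\int_{-R}^R\ReLU(x-t)\,K(t)\,dt .
\]
The window contributes a weighted average of the values $\ReLU(x-t)$ with $0\le t\le2\tau$. Each of these is within $2\tau\,\mathbf 1_{x>0}$ of $\ReLU(x)$. The rest of the interval contributes at most $W^{-1}\int_{-R}^R(R-t)\,dt=2R^2/W\le\epsilon$ in absolute value.
\end{proof}

\begin{rmk}
This also recovers the approximation theorem of \citet[Theorem~7.1]{KR}, with its constants. Given $0<\alpha<1/2$ and $d\ge7$, it is enough to achieve, with degree at most $d$, the error
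\[
2R\alpha\,\mathbf 1_{x>0}+12RB,\qquad B=\sqrt{d/(\pi\alpha)}\;e^{-\sqrt{\pi\alpha d/4}} .
\]
If $\alpha d<\pi$, then $12B>12\sqrt{14/\pi}\,e^{-\pi/2}>1$, and $p=0$ works. If $\alpha d\ge\pi$, then $B\ge\alpha^{-1}e^{-\alpha d/2}$. Taking $\tau=\alpha R$ and $N=\lfloor d/2\rfloor-1$ gives $\epsilon\le4e^{3/4}R\,\alpha^{-1}e^{-\alpha d/2}\le12RB$.
\end{rmk}

\section{Conclusions}

In this model, both sides of the comparison between networks and polynomials come down to how fast a univariate polynomial can grow. Lagrange interpolation limits the growth, and a Chebyshev polynomial supplies enough of it.

As in the original theorem, the lower bound concerns expected loss, while the polynomial upper bound holds with high probability. The two also depend differently on the strength of the signal. A natural next question is the exact degree needed in the hard instance, as a function of $n/k$ and $\gamma/\sigma$, under each of the two criteria.

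\appendix

\section{The Upper Bound for the Two-Layer ReLU Network}\label{app:relu}

We have $\hat Y_{\ReLU}=\sum_iw_i\rho(U_i)$, where $\rho(u)=\ReLU(u-\tau)-\ReLU(-u-\tau)$ is the soft threshold. This function is odd, vanishes on $[-\tau,\tau]$, and satisfies $|\rho(u)-u|\le\tau$ everywhere.

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Write $U-Z=(A^\top A-I)Z+A^\top\xi$. When $\|Z\|_1\le M$, each entry of the first term is at most $\mu M$ in absolute value. The columns of $A$ have squared norm at most $1+\mu$, so the Chernoff bound and a union bound give
\[
\Pr\bigl(\|A^\top\xi\|_\infty>\tau-\mu M\bigr)\le2m\exp\Bigl(-\frac{(\tau-\mu M)^2}{2\sigma^2(1+\mu)}\Bigr)\le\delta .
\]
Hence $\Pr(\cE)\ge1-\delta-\eta$. On $\cE$, the error $\rho(U_i)-Z_i$ is zero if $Z_i=0$. For the remaining indices, of which there are at most $k$, it is at most $2\tau$ in absolute value.
\end{proof}

In the hard instance, the network can be compared directly with the best predictor of any kind.

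\begin{thm}
In the hard instance with $\tau\ge\sigma\sqrt{2\log n}$,
\[
\frac{k\gamma^2\sigma^2}{\gamma^2+\sigma^2}\le\inf_{f\text{ measurable}}\E(f(X)-Y)^2\le\E(\hat Y_{\ReLU}-Y)^2\le k(\sigma+\tau)^2+\sigma^2 .
\]
\end{thm}

For $k\ge1$ and $\tau$ of order $\sigma\sqrt{\log n}$, the risk of the network is thus $O(k\sigma^2\log n)$. When $\gamma\ge\sigma$, this is within a factor $O(\log n)$ of optimal.

\begin{proof}
Given $U$ and the support $S$ of $Z$, the coordinates $Z_i$ with $i\in S$ are independent Gaussians of variance $\gamma^2\sigma^2/(\gamma^2+\sigma^2)$. The conditional variance of $Y$ is $|S|$ times this number, and $\E|S|=k$. This proves the first inequality, and the second is immediate.

For the third, the errors $\rho(U_i)-Z_i$ are independent, and they are centered by symmetry. Their second moments therefore add. Given $Z_i\ne0$, the error is at most $|U_i-Z_i|+\tau$ in absolute value, so its second moment is at most $(\sigma+\tau)^2$. Given $Z_i=0$, its second moment is
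\[
\frac{2}{\sigma\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+\tau)^2/(2\sigma^2)}\,du\le\sigma^2e^{-\tau^2/(2\sigma^2)}\le\frac{\sigma^2}{n}.
\]
Summing over $i$ completes the proof.
\end{proof}

\end{document}
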